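# Necessary and Sufficient Conditions for Likelihood-based Dimension Folding to Recover Most Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based dimension folding (FLAD) is justified under normality, or under the linearity and constant covariance conditions. For vector predictors these conditions nearly hold for most subspaces in high dimension, but folding subspaces form a null set, to which that theory does not apply. In this article, we determine exactly when it has an analogue for tensors. We assume that the predictor has a well-conditioned covariance and projections with bounded fourth moments, that the reduced dimensions are fixed, and that all mode sizes diverge, at arbitrary rates. We show that three statements are equivalent. The first is that FLAD is asymptotically Fisher consistent for most folding subspaces, for every class probability model that satisfies a coverage condition. The second is that linearity and constant covariance hold asymptotically for most folding subspaces, in a weak sense and uniformly over rank-one directions. The third is that every matricization of the predictor has diverging stable rank, and that Kronecker quadratic forms, including those that permute modes, obey a weak law of large numbers. When these statements hold, a clipped FLAD estimator is consistent for most subspaces once the sample size dominates the sum of the mode sizes.

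**Key Words:** Constant covariance condition, Dimension folding, Linearity condition, Sufficient dimension reduction, Tensor.

## 1 Introduction

Gene expression time courses and brain images are recorded as matrices or higher-order tensors, often with far more entries than there are subjects. Dimension folding (Li, Kim & Altman 2010) compresses such a predictor $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_M}$ one mode at a time. It seeks matrices $\Gamma_m\in\mathbb R^{p_m\times d_m}$ such that
$$Y\perp\!\!\!\perp \mathbf X\mid \Gamma^T\mathrm{vec}(\mathbf X),\qquad \Gamma=\Gamma_M\otimes\cdots\otimes\Gamma_1. \tag{1}$$

Wang, Zhang & Li (2022) estimate $\mathrm{span}(\Gamma)$ by FLAD, a tensor version of the likelihood acquired directions (LAD) of Cook & Forzani (2009). The method is derived from a normal model. Its authors showed that it still recovers part of the subspace under the linearity and constant covariance conditions. They proposed further relaxation of normality, in particular to heavy-tailed elliptical laws, as a topic for research.

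The two conditions involve the unknown subspace, and only normal laws satisfy both for every subspace. The usual defense is that they nearly hold for *most* subspaces. Diaconis & Freedman (1984) showed that most projections of high-dimensional data are nearly normal, and Hall & Li (1993) established approximate linearity. Leeb (2013) and Steinberger & Leeb (2018) obtained approximately constant covariance, assuming a density bound and nearly normal moments of certain Gram matrices. These results give sufficient conditions, and they concern unstructured subspaces. They say nothing about the Kronecker products in (1).

In this article, we give necessary and sufficient conditions for tensors of any fixed order and any diverging mode sizes, under bounded fourth moments and a well-conditioned covariance. There are exactly two obstructions. One is a low-rank component that carries a fixed share of the energy of an observation. The other is a fluctuating quadratic form of Kronecker type, which may involve a transposition of modes. If neither is present, FLAD recovers most folding subspaces whenever it would do so for a normal predictor. If either is present, there is a two-class model in which FLAD misses most folding subspaces along a subsequence, even with infinite data and the correct dimensions. Validity of LAD for most subspaces of $\mathrm{vec}(\mathbf X)$ neither implies nor follows from validity of FLAD.

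Both conditions have relatives elsewhere. A weak law for quadratic forms governs the Marchenko–Pastur theorem (Bai & Zhou 2008, Yaskov 2016). The link between matricizations and normality of a multilinear form is an instance of the fourth moment theorem (Nualart & Peccati 2005). Our main difficulty is that a spurious direction may depend on $\Gamma$ in an arbitrary way. We handle it by an induction over modes, built on an inequality of Latała (2006) in the form given by Aden-Ali (2025).

### 1.1 Notation and organization

Let $p=\prod_m p_m$, $d=\prod_m d_m$, $x=\mathrm{vec}(\mathbf X)$ and $A=\mathbf X/\sqrt p$. Kronecker products are always ordered to agree with vec. For $S\subseteq\{1,\dots,M\}$, let $p_S=\prod_{m\in S}p_m$, and let $A_{(S)}$ be the matricization whose rows are indexed by the modes in $S$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_t$ for the $L^t$ norm over $\mathbf X$. The set of unit vectors of the form $\bigotimes_m w_m$ is $\mathcal P$. The projection onto $\mathrm{span}(B)$ is $P_B$.

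Section 2 states the characterization and gives examples. Section 3 treats estimation, and Section 4 is a short discussion. All proofs are in the Supplementary Materials, which follow Section 4.

## 2 Dimension folding without normality

### 2.1 Model

We consider a sequence of predictors with $M$ fixed and $\min_m p_m\to\infty$. Our interest is in $M\ge2$, but the proofs allow $M=1$, which we use for comparison. Throughout, for a constant $\kappa$, we assume
$$\mathrm Ex=0,\quad \Sigma=\mathrm{cov}(x),\quad \mathrm{tr}\,\Sigma=p,\quad \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\quad \sup_{|\theta|=1}\mathrm E(\theta^Tx)^4\le\kappa. \tag{A}$$
The trace condition only fixes the scale. The covariance need not be separable, and $x$ need not have a density.

To give meaning to "most subspaces", fix $d_1,\dots,d_M$ and draw the $\Gamma_m$ independently and uniformly among semi-orthogonal matrices. The symbols $\mathrm E_X$ and $\mathrm{cov}_X$ refer to $\mathbf X$ with $\Gamma$ held fixed. The reduced predictor and the regression residual are
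$$Z=\Gamma^Tx,\qquad \varepsilon=x-\Sigma\Gamma(\Gamma^T\Sigma\Gamma)^{-1}Z.$$
Let $\mathcal F$ be the class of bounded, Lebesgue almost everywhere continuous functions on $\mathbb R^d$. For $f\in\mathcal F$, define
$$\Delta_\ell(f)=\sup_{\theta_1,\dots,\theta_\ell\in\mathcal P}\Big|\mathrm{cov}_X\Big\{f(Z),\ \prod_{j=1}^{\ell}\theta_j^T\varepsilon\Big\}\Big|.$$
Linearity holds exactly when $\Delta_1(f)=0$ for all $f$. Given linearity, constant covariance holds exactly when $\Delta_2(f)=0$ for all $f$. Test functions are needed in the asymptotic version because, for a discrete predictor, $Z$ typically determines $\mathbf X$.

The response takes values in $\{1,\dots,K\}$, with $\Pr(Y=k\mid\mathbf X)=\eta_k(Z)$ for fixed $\eta_k\in\mathcal F$. We call $(\eta_k)$ the *link*. Let $N\sim N(0,I_d)$. We require $\mathrm E\eta_k(N)>0$, and write $m_k$ and $S_k$ for the mean and covariance of $N$ reweighted by $\eta_k(N)$.

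**Definition 1.** *The link is covering if no Kronecker product of subspaces other than $\mathbb R^d$ contains every $m_k$ and every column of every $S_k-I$.*

This is the coverage condition that a second-order method needs when the predictor is normal. With $\pi_k=\Pr(Y=k)$ and $\Sigma_k=\mathrm{cov}(x\mid Y=k)$, the population FLAD objective is
$$F(B)=\tfrac12\log\det(B^T\Sigma B)-\tfrac12\sum_k\pi_k\log\det(B^T\Sigma_kB). \tag{2}$$
It depends only on $\mathrm{span}(B)$. It is maximized over $B=\bigotimes_mB_m$ with $B_m\in\mathbb R^{p_m\times d_m}$ semi-orthogonal.

### 2.2 Two conditions on the predictor

Let $\rho(A)=\max_S\|A_{(S)}\|$, where $S$ ranges over nonempty proper sets of modes, and put $\rho=0$ if $M=1$. Let $\mathcal K$ consist of all linear maps
$$Q:\ \textstyle\bigotimes_m u_m\mapsto\bigotimes_m B_mu_{\sigma(m)},$$
where $\sigma$ is a permutation of the modes, $B_m\in\mathbb R^{p_m\times p_{\sigma(m)}}$ and $\|B_m\|\le1$. Our conditions are

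**(C1)** $\rho(A)\to0$ in probability;

**(C2)** $\delta:=\sup_{Q\in\mathcal K}p^{-1}\mathrm E|x^TQx-\mathrm{tr}(Q\Sigma)|\to0$.

Taking $Q=I$ in (C2) gives $|A|\to1$ in probability. Then (C1) says that the stable rank $|A|^2/\|A_{(S)}\|^2$ of every matricization diverges.

### 2.3 Main results

**Theorem 1.** *Under (A), the following are equivalent.*

*(a) Conditions (C1) and (C2) hold.*

*(b) For all $d_1,\dots,d_M$ and all $f\in\mathcal F$, both $\Delta_1(f)$ and $\Delta_2(f)$ tend to zero in probability.*

*(c) For all $d_1,\dots,d_M$ and every covering link, the maximizers $B$ of (2) satisfy $\|P_B-P_\Gamma\|\to0$ in probability.*

*If these fail, there are a subsequence, a constant $c>0$, and a covering Lipschitz link with $K=2$ and all $d_m\le2$, with the following property. Along the subsequence, with probability tending to one, every maximizer satisfies $\|P_B-P_\Gamma\|\ge c$.*

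The same two conditions control higher conditional moments. They also exclude spurious directions when the working dimensions are too large.

**Proposition 1.** *Assume (A), (C1) and (C2).*

1. *For $f\in\mathcal F$, $\mathrm E_Xf(Z)\to\mathrm Ef(N)$ in probability.*
2. *If $\sup_{|\theta|=1}\mathrm E(\theta^Tx)^{2r}$ is bounded for an integer $r\ge2$, then $\Delta_\ell(f)\to0$ in probability for $f\in\mathcal F$ and $\ell\le r$.*
3. *For every link and fixed $D$, $\sup_BF(B)\le F(\Gamma)+o_P(1)$, where $B$ ranges over Kronecker bases with mode dimensions at most $D$.*

FLAD only evaluates directions in $\mathcal P$. For arbitrary directions, we obtain conditions that match up to logarithmic factors. Let $\Delta_\ell^*$ be $\Delta_\ell$ with $\mathcal P$ replaced by the unit sphere. Let $\delta^*$ be $\delta$ with $\mathcal K$ replaced by all $Q$ with $\|Q\|\le1$.

**Proposition 2.** *Assume (A). For $\Delta_1^*(f)$ and $\Delta_2^*(f)$ to tend to zero in probability for all $d_1,\dots,d_M$ and $f\in\mathcal F$, it is necessary that (C1) holds and $\delta^*\to0$. It is sufficient that $(\log p)^M\{\mathrm E\rho(A)^2+(\delta^*)^{1/2}\}\to0$.*

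The conditions can often be checked by one variance bound.

**Proposition 3.** *Assume (A), and that $\mathrm{var}(x^TQx)\le v|Q|^2$ for all $Q$, with $v=o(\min_mp_m)$. Then (C1) and (C2) hold.*

We have $v=O(1)$ when $x=\Sigma^{1/2}\xi$ and $\xi$ either has independent standardized entries with bounded fourth moments or is uniform on the sphere of radius $\sqrt p$. For log-concave laws satisfying (A), the Poincaré constant is $O(\log p)$ (Klartag 2023). Hence $v=O(\log p)$, and it suffices that $\min_mp_m\gg\log p$.

### 2.4 Toy examples and comparison with the vector case

Let $W$ be a $q\times q$ matrix and let $a,b$ be $q$-vectors, all with independent standard normal entries. Let $s$ be an independent random sign. Each example satisfies (A) with $\Sigma=I$.

**Example 1 (folding fails).** Let $\mathbf X=(ab^T+W)/\sqrt2$. The Gaussian Poincaré inequality gives $\delta^*\to0$. By Theorem 1 with $M=1$, LAD on $\mathrm{vec}(\mathbf X)$ is Fisher consistent for most subspaces. However, $\rho(A)\to1/\sqrt2$, so FLAD is not. One latent factor is enough to cause the failure.

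**Example 2 (folding succeeds).** Let $H$ be a Hadamard matrix and $X_{ij}=(1+sH_{ij})W_{ij}/\sqrt2$. Given $s$, the entries are independent normal with variances $1+sH_{ij}$, so (C1) holds. For $Q\in\mathcal K$, the part of $\mathrm E(x^TQx\mid s)$ that depends on $s$ is either
$$s\sum_{ij}H_{ij}(B_1)_{ii}(B_2)_{jj}\qquad\text{or}\qquad s\sum_{ij}H_{ij}(B_1)_{ij}(B_2)_{ji}.$$
Both are $O(q^{3/2})$, so (C2) holds. But $p^{-1}\sum_{ij}H_{ij}X_{ij}^2\to s$, so $\delta^*\not\to0$. The conclusions of Example 1 are reversed.

**Example 3 (permutations matter).** Let $\mathbf X=(W+sW^T)/\sqrt2$. Condition (C1) holds, and all forms in $\mathcal K$ without a transposition concentrate. Yet $p^{-1}\mathrm{tr}(\mathbf X^2)\to s$, so (C2) fails. Indeed $|u^T\mathbf Xv|=|v^T\mathbf Xu|$, and an even link cannot distinguish $u\otimes v$ from $v\otimes u$.

## 3 Estimation

Given $\Gamma$, suppose that we observe $n$ independent copies of $(\mathbf X,Y)$. Let $\tau=(n/\sum_mp_m)^{1/8}$. For each $B$, clip the coordinates of $B^Tx_i$ to $[-\tau,\tau]$. Define $\widehat F(B)$ as in (2), using the class frequencies and the sample covariances of the clipped vectors. Let $\widehat\Gamma$ be a global maximizer of $\widehat F$ with mode dimensions $d_1,\dots,d_M$.

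**Theorem 2.** *Assume (A), (C1), (C2) and a covering link. If $n/\sum_mp_m\to\infty$, then $\|P_{\widehat\Gamma}-P_\Gamma\|\to0$ in probability, jointly over $\Gamma$ and the sample.*

Thus the whole subspace is recovered, and for $M\ge2$ the sample size may be far below $p$.

An elliptical law with a nondegenerate limiting radius violates (C2). The extension of FLAD to such laws is therefore false as it stands. It becomes true after passing to spatial signs, a device also used in tensor principal component analysis (Yang et al. 2026).

**Corollary 1.** *Let $x=R\,\Sigma^{1/2}\xi$, where $\Sigma$ is as in (A) and $\xi$ is uniform on the sphere of radius $\sqrt p$. Let $R>0$ be independent of $\xi$ and have any fixed law, possibly without moments. Suppose that the $\eta_k$ are continuous and that $z\mapsto\mathrm E\eta_k(Rz)$ is a covering link. If $n/\sum_mp_m\to\infty$, then $\widehat\Gamma$ computed from $\sqrt p\,x_i/|x_i|$ is consistent in the sense of Theorem 2.*

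## 4 Discussion

We have characterized, within the class (A), the tensor predictors for which FLAD recovers most folding subspaces. The stable rank condition has no counterpart for vectors, and it is a real restriction, since tensor data are often modeled as a low-rank signal plus noise. It can be examined from the singular values of individual observations.

Our results are limit statements for fixed reduced dimensions. Unlike Steinberger & Leeb (2018), we give no rates, and we use test functions in place of pointwise conditioning. Theorem 2 concerns a global maximizer and makes no claim about computing it. We do not know whether the logarithms in Proposition 2 can be removed for $M\ge2$.

## Supplementary Materials: Proofs

### S1 Preliminaries

Constants $C,c>0$ do not depend on the mode sizes. By (A) and the inequalities of Minkowski and Hölder, for matrices $B$ and functions $\phi$ of $\mathbf X$,
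$$\big\||Bx|\big\|_4\le C|B|,\qquad \|x^TBx\|_2\le C\|B\|_*,\qquad |\mathrm E\phi x|+\|\mathrm E\phi xx^T\|\le C\|\phi\|_2. \tag{3}$$

Let $G_m\in\mathbb R^{p_m\times d_m}$ have independent $N(0,1/p_m)$ entries, and obtain $\Gamma_m$ from $G_m$ by Gram–Schmidt. Put $G=\bigotimes_mG_m$, with columns $G_a$, and $z=G^Tx$. Then $Z=Oz$, where $O$ depends only on $G$ and $O\to I$ in probability. We write $\beta=\bigotimes_mg_m$ for the first column of $G$.

Take tensors $A_1,\dots,A_n$ of the same shape, and for each mode $m$ a pairing of $\{1,\dots,n\}$. Their *contraction* is obtained by multiplying entries, equating the mode-$m$ indices within each pair, and summing.

**Lemma 1.** *A contraction is at most $\prod_i|A_i|$ in absolute value. If the partner of $1$ is not the same in all the pairings, the factor $|A_1|$ can be replaced by $\rho(A_1)$.*

*Proof.* Contracting two tensors over all their shared indices gives a tensor whose norm is at most the product of their norms. Repeating this proves the first claim. For the second, begin with $A_1$ and one of its partners $A_j$. They share a nonempty proper set $S$ of modes, and $|A_{1(S)}^TA_{j(S)}|\le\rho(A_1)|A_j|$. ∎

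By Isserlis' formula, each moment of $z$ given $\mathbf X$ is a finite sum of contractions of copies of $A$. The terms in which all $M$ pairings agree add up to the corresponding moment of $N(0,|A|^2I_d)$.

Whenever (C1) holds and $|A|\to1$, we choose $\omega\to0$ so slowly that
$$\Omega=\{\rho(A)\le\omega,\ \big||A|-1\big|\le\omega\}$$
has probability tending to one. Lemma 1 then shows that
$$\text{every moment of $z$ given $\mathbf X$ tends to that of $N$, uniformly on $\Omega$.} \tag{4}$$

**Lemma 2.** *Let $y$ consist of finitely many variables $G_a^TLx$, with nonrandom $L$ and $\|L\|\le C$. If $h$ is locally Lipschitz and $|\nabla h(y)|\le C(1+|y|^2)$, then $\mathrm{var}_G\{\mathrm E_Xh(y)\}\to0$.*

*Proof.* By (3), the gradient of $\mathrm E_Xh(y)$ in any column of $G_m$ is bounded by a fixed polynomial in the column norms. The Gaussian Poincaré inequality bounds the variance by $C\sum_m1/p_m$. ∎

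In particular, $\Gamma^T\Sigma\Gamma\to I$ in probability.

Next, let $U(g,w_1,\dots,w_L)$ be a multilinear form on Euclidean spaces, with $g\in\mathbb R^q$. We call its arguments *slots*. For $J\subseteq\{1,\dots,L\}$, sum $U^2$ over orthonormal bases of the first slot and of the slots in $J$. Take the supremum over unit vectors in the other slots, and multiply by $q^{-|J|}$. Call the result $s_J^2$. The next lemma is the Euclidean case of Theorem 1.2 of Aden-Ali (2025), with its proof restated in terms of information.

**Lemma 3.** *If $g\sim N(0,I_q/q)$ and $\lambda>0$, then*
$$\Big\{\mathrm E\sup_{|w_j|\le1}|U(g,w)|\Big\}^2\le L\sum_J\lambda^{2|J|-2}s_J^2.$$

*Proof.* Let $w(g)$ maximize $U(g,\cdot)$, and let $y_j=w_j(g)+\lambda\xi_j$ with independent $\xi_j\sim N(0,I/q)$. By multilinearity, the expected supremum equals $\mathrm E\langle\mathrm E(g\mid y),U(\cdot,y)\rangle$. The mutual information of $g$ and $y$ is at most $Lq/(2\lambda^2)$. It is at least $(q/2)\mathrm E|\mathrm E(g\mid y)|^2$, because a law with mean $\mu$ has Kullback–Leibler divergence at least $q|\mu|^2/2$ from $N(0,I/q)$. Finally, $\mathrm E|U(\cdot,y)|^2\le\sum_J\lambda^{2|J|}s_J^2$. Apply the Cauchy–Schwarz inequality. ∎

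We use two consequences. First, suppose that $U$ depends on further randomness, independent of $g$. Letting $\lambda\to\infty$ slowly,
$$\mathrm Es_\emptyset\le C\ \text{ and }\ \mathrm Es_J\to0\ \text{ for all }J\ne\emptyset\quad\Longrightarrow\quad\mathrm E\sup|U|\to0. \tag{5}$$
Second, call a slot *small* if its dimension is at most $Cq$. Then
$$s_J\le Cs_{J\setminus\{j\}}\quad\text{whenever $j\in J$ is small.} \tag{6}$$

### S2 A uniform Stein identity

Assume (C1), (C2) and bounded moments of order $2r$, where $r\ge2$. For $0\le\ell\le r$ and a function $\psi$ of $\mathbf X$, define
$$T_\psi(\beta;\theta)=\mathrm E_X\Big[\psi\,\beta^Tx\prod_{j\le\ell}\theta_j^Tx\Big]-\sum_{j\le\ell}\beta^T\Sigma\theta_j\;\mathrm E_X\Big[\psi\prod_{i\ne j}\theta_i^Tx\Big].$$

**Lemma 4.** *We have $\sup_{|\psi|\le1_\Omega}\mathrm E_\beta\sup_{\theta_1,\dots,\theta_\ell\in\mathcal P}|T_\psi(\beta;\theta)|\to0$.*

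*Proof.* Passing to subsequences, we may assume that $p_1\le\dots\le p_M$ and that all ratios $p_m/p_{m'}$ converge in $[0,\infty]$.

*Step 1: auxiliary operators.* Fix $0\le k<M$. Let $S=\{k+1,\dots,M\}$, and let $\sigma:S\to\{1,\dots,M\}$ be injective. Note that $p_{\sigma(S)}\le p_S$.

Let $y\in\mathbb R^{p_S}$ be $\mathbf X$ contracted with $g_m$ in each mode $m\le k$. Let $y'\in\mathbb R^{p_{\sigma(S)}}$ be $\mathbf X$ contracted with a unit vector $w_m$ in each mode $m\notin\sigma(S)$, with its remaining modes ordered by $\sigma$. Define an operator from $p_S\times p_{\sigma(S)}$ matrices to $L^2(\mathbf X)$ by
$$\mathcal AB=p_S^{-1/2}\,1_\Omega\,\{y^TBy'-\mathrm E_X(y^TBy')\}.$$
Let $\Xi_{k,\sigma}$ be the supremum of $\|\mathcal AB\|_2$ over the $w_m$ and over $B=\bigotimes_{m\in S}B_m$, where $B_m\in\mathbb R^{p_m\times p_{\sigma(m)}}$ and $|B_m|\le1$. Put $\nu_k=\prod_{m\le k}|g_m|$.

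The adjoint is $\mathcal A^*\phi=p_S^{-1/2}\mathrm E_X(\tilde\phi\,yy'^T)$, where $\tilde\phi=1_\Omega\phi-\mathrm E(1_\Omega\phi)$. By (3), this expectation has operator norm at most $C\nu_k\|\phi\|_2$. Its rank is at most $p_{\sigma(S)}$. Therefore
$$\|\mathcal A\|\le C\nu_k\,(p_{\sigma(S)}/p_S)^{1/2}. \tag{7}$$
Also, $0\preceq\mathcal A^*\mathcal A\preceq p_S^{-1}\mathrm E_X\{(y\otimes y')(y\otimes y')^T\}$. Using an independent copy $(\bar y,\bar y')$ and (A),
$$|\mathcal A^*\mathcal A|^2\le p_S^{-2}\,\mathrm E\{\langle y,\bar y\rangle^2\langle y',\bar y'\rangle^2\}\le p_S^{-2}\{\mathrm E\langle y,\bar y\rangle^4\,\mathrm E\langle y',\bar y'\rangle^4\}^{1/2}\le C\nu_k^4. \tag{8}$$
We prove by induction on $k$ that $\mathrm E\,\Xi_{k,\sigma}\to0$ for every $\sigma$.

*Step 2: the case $k=0$.* Fix $t>0$. Write $B_m=B_m'+B_m''$, where $B_m''$ carries the singular values above $t/\sqrt{p_m}$. Then $\|B_m''\|_*\le\sqrt{p_m}/t$, while $B_m$ and $B_m'$ have nuclear norm at most $\sqrt{p_m}$.

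Hence $y^TBy'$ is $t^Mp^{-1/2}x^TQx$ for some $Q\in\mathcal K$, plus a quadratic form whose matrix has nuclear norm at most $M\sqrt p/t$. On $\Omega$, the variable $p^{-1}|x^TQx-\mathrm{tr}(Q\Sigma)|$ is bounded. So (3) gives
$$\Xi_{0,\sigma}\le Ct^M\delta^{1/2}+C/t,$$
which tends to zero if $t\to\infty$ slowly.

*Step 3: from $k-1$ to $k$.* If $p_{\sigma(S)}/p_S\to0$, use (7). Otherwise this ratio is bounded below. Put $q=p_k$.

We claim that $p_m\le Cq$ for every $m\notin\sigma(S)$. This is clear for $m\le k$. If $m>k$, then $\sigma(S)$ contains some $m'\le k$. Replacing $m'$ by $m$ shows that $p_{\sigma(S)}p_m/p_{m'}\le p_S$, which proves the claim.

Condition on $g_1,\dots,g_{k-1}$ and put $\nu=\nu_{k-1}$. Write $\mathcal A(h,w)$ for the operator with $g_k$ replaced by $h$. Consider
$$U=\big\langle\mathcal A(g_k,w)B,\ \mathcal A(h,\tilde w)\tilde B\big\rangle_{L^2(\mathbf X)},\qquad B=\textstyle\bigotimes_m B_m,\quad \tilde B=\bigotimes_m\tilde B_m.$$
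This form is multilinear in $g_k$, in the small slots $w_m,h,\tilde w_m$, and in the matrix slots $B_m,\tilde B_m$. Since $\Xi_{k,\sigma}^2\le|g_k|\sup|U|$, it suffices to verify the hypotheses of (5). By (7), $s_\emptyset\le C\nu^2$.

Suppose first that $J$ contains at least two matrix slots. For any two of our operators,
$$|\mathcal A_1^*\mathcal A_2|^2\le|\mathcal A_1^*\mathcal A_1|\,|\mathcal A_2^*\mathcal A_2|.$$
Thus, with unit vectors in the first slot and the small slots, (8) bounds the sum of $U^2$ over all the matrix slots by $C\nu^4$. It follows that $s_J^2\le Cq^{-|J|}\,q\,q^{|J|-2}\nu^4=C\nu^4/q$.

For every other nonempty $J$, (6) reduces us to a single slot $j$. Let $\phi=\mathcal A(h,\tilde w)\tilde B$, so that $\|\phi\|_2\le C\nu$. Let $y_+\in\mathbb R^{qp_S}$ be $\mathbf X$ contracted with $g_1,\dots,g_{k-1}$ only. There are three cases.

(i) *The slot is $w_m$.* Extend $\sigma$ to $\sigma'$ by $\sigma'(k)=m$. The square root of the sum of $U^2$ over the slots $g_k$ and $w_m$ is the supremum of its pairing with a matrix $B_k$, $|B_k|\le1$. By the definition of $\Xi$, this gives $s_{\{j\}}\le C\nu\,\Xi_{k-1,\sigma'}$. The expectation tends to zero by the induction hypothesis and the bound $\Xi_{k-1,\sigma'}\le C\nu$.

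(ii) *The slot is $B_m$.* Summing over all of $B$ can only increase the sum, so
$$s_{\{j\}}^2\le(qp_S)^{-1}\sup|\mathrm E_X(\tilde\phi\,y_+y'^T)|^2.$$
The matrix has rank at most $p_S$ and operator norm at most $C\nu^2$. Hence $s_{\{j\}}^2\le C\nu^4/q$.

(iii) *The slot belongs to the second factor.* By (7), the linear map from this slot to $\phi$ has norm at most $C\nu$. Hence
$$s_{\{j\}}^2\le C\nu^2q^{-1}\sup\sum_{i\le q}\|\mathcal A(e_i,w)B\|_2^2.$$
Arrange $y_+$ as a $p_S\times q$ matrix $\mathsf Y$. The last sum is at most
$$2p_S^{-1}\big\{\mathrm E_X\big(1_\Omega|\mathsf Y^TBy'|^2\big)+|\mathrm E_X\mathsf Y^TBy'|^2\big\}.$$
By (3), $\||By'|\|_4\le C$ and $|\mathrm E_X\mathsf Y^TBy'|\le C\nu\|B\|_*\le C\nu\sqrt{p_S}$. Therefore
$$s_{\{j\}}^2\le C\nu^2\Big\{\mathrm E_X\frac{1_\Omega\|\mathsf Y\|^4}{(qp_S)^2}\Big\}^{1/2}+\frac{C\nu^4}{q}.$$
Averaged over $g_1,\dots,g_{k-1}$, the quantity $\mathrm{tr}\{(\mathsf Y^T\mathsf Y)^2\}/(qp_S)^2$ is a finite sum of contractions of four copies of $A$. In each of them, modes $k$ and $M$ are paired differently. By Lemma 1 the sum is at most $C\omega$ on $\Omega$. Hence $\mathrm Es_{\{j\}}\to0$, and the induction is complete.

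*Step 4: conclusion.* If $\ell=0$, then $\mathrm E_\beta T_\psi^2=|\mathrm E\psi x|^2/p\to0$. If $\ell\ge1$, regard $T_\psi$ as a multilinear form in $g_M$ and the $\ell M$ factors of the $\theta_j$. With $q=p_M$, all slots are small, and $s_\emptyset\le C\nu_{M-1}$. By (5) and (6), we need only consider one slot, say the mode-$m$ factor of $\theta_1$.

Let $\phi=\psi\prod_{j\ge2}\theta_j^Tx$. It vanishes off $\Omega$, and $\|\phi\|_2\le C$. The part $\mathrm E_X[\phi\{\beta^Tx\,\theta_1^Tx-\beta^T\Sigma\theta_1\}]$ of $T_\psi$ contributes at most $C\,\Xi_{M-1,\sigma}$ to $s_{\{j\}}$, where $\sigma(M)=m$. Each remaining term has rank one as a bilinear form in the two slots, and contributes at most $C\nu_{M-1}/\sqrt q$. These bounds do not depend on $\psi$. ∎

### S3 Proof of (a) ⇒ (b) and of Proposition 1, parts 1 and 2

Hölder's inequality gives $\sup_\theta|T_\psi|\le C|\beta|\,\|\psi\|_4$. Also, $\|\psi1_{|\psi|>t}\|_4\le\|\psi\|_8^2/t$. Truncating at a slowly growing $t$, we obtain from Lemma 4
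$$\mathrm E_\beta\sup_\theta|T_\psi|\le o(1)(1+\|\psi\|_8^2), \tag{9}$$
uniformly over all $\psi$ that vanish off $\Omega$.

Fix $k\ge1$ and column indices $a^1,\dots,a^k$. Realize $G_m=k^{-1/2}\sum_{i\le k}G_m^{(i)}$ with independent copies $G_m^{(i)}$, and let $\beta_i=G^{(i)}_{a^i}$. Apply (9) to $\beta_1,\dots,\beta_k$ in turn. At step $i$ the weight is $\psi=1_\Omega\prod_{i'>i}\beta_{i'}^Tx$. It does not involve $\beta_i$, and its eighth moment is bounded on average by Lemma 1. We get
$$\mathrm E_X\Big[1_\Omega\prod_i\beta_i^Tx\prod_j\theta_j^Tx\Big]=\sum_\iota\prod_i\beta_i^T\Sigma\theta_{\iota(i)}\;\mathrm E_X\Big[1_\Omega\prod_{j\notin\mathrm{im}\,\iota}\theta_j^Tx\Big]+\mathrm{rem}, \tag{10}$$
where $\iota$ ranges over injections $\{1,\dots,k\}\to\{1,\dots,\ell\}$ and $\mathrm E\sup_\theta|\mathrm{rem}|\to0$.

For $\theta\in\mathcal P$, we have $\theta^T\varepsilon=\tilde\theta^Tx$ with $\tilde\theta=\theta-\Gamma(\Gamma^T\Sigma\Gamma)^{-1}\Gamma^T\Sigma\theta$. This vector is a combination of $d+1$ elements of $\mathcal P$ with bounded coefficients, and $G^T\Sigma\tilde\theta=0$. By multilinearity, (10) holds uniformly over all combinations of this size.

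Now take conditional expectations in (10) given $G$. Conditional expectation on a Gaussian subspace acts on a Wick product factor by factor (Janson 1997, Chapter 4). Therefore
$$\mathrm E(\beta_1\otimes\dots\otimes\beta_k\mid G)=k^{-kM/2}\,\mathsf W,$$
where $\mathsf W$ is the projection of $G_{a^1}\otimes\dots\otimes G_{a^k}$ on the Wiener chaos of order $kM$.

The difference between this tensor and $\mathsf W$ is a finite sum of terms, each containing a factor $I_{p_m}/p_m$. So its Euclidean norm tends to zero in mean. Since $G^T\Sigma\tilde\theta_j=0$, the sum over $\iota$ is then negligible. With $\Pi=\langle\mathsf W,x^{\otimes k}\rangle$, Jensen's inequality gives
$$\mathrm E\sup_\theta\Big|\mathrm E_X\Big[1_\Omega\,\Pi\prod_j\theta_j^T\varepsilon\Big]\Big|\to0. \tag{11}$$

Let $H_\alpha$ be the multivariate Hermite polynomial with leading monomial $z_{a^1}\cdots z_{a^k}$. Given $\mathbf X$, the variable $\Pi$ is the projection of $H_\alpha(z)$ on the chaos of order $kM$. Hence
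$$\mathrm E_G\{H_\alpha(z)-\Pi\}^2=\mathrm E_GH_\alpha(z)^2-\mathrm E_G\Pi^2.$$
The first term tends to $\alpha!$ on $\Omega$, by (4). The second is a sum of contractions that pair the first $k$ copies of $A$ with the last $k$. Those with equal pairings contribute $\alpha!\,|A|^{2k}$, and the others contribute $O(\omega)$. Since $\|\prod_j\theta_j^T\varepsilon\|_2\le C$, we may replace $\Pi$ by $H_\alpha(z)$ in (11).

Finally, let $f\in\mathcal F$, $\bar f=\mathrm Ef(N)$ and $t>0$. Choose a finite combination $h$ of nonconstant Hermite polynomials with $\mathrm E\{f(N)-\bar f-h(N)\}^2\le t^2$. By (4) and the continuous mapping theorem,
$$\limsup\mathrm E\{f(Z)-\bar f-1_\Omega h(z)\}^2\le t^2.$$
Consequently,
$$\limsup\mathrm E\sup_\theta\Big|\mathrm E_X\Big[\{f(Z)-\bar f\}\prod_j\theta_j^T\varepsilon\Big]\Big|\le Ct.$$
Let $t\to0$. The case $\ell=0$ gives part 1 of Proposition 1. The cases $\ell\ge1$ then give part 2 and statement (b). ∎

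### S4 Proofs of (a) ⇒ (c), Proposition 1 part 3, Theorem 2 and Corollary 1

Let $B$ have mode dimensions at most $D$. Extend each $\Gamma_m$ to a semi-orthogonal $\Gamma_m^+$ with $d_m+D$ columns whose span contains that of $B_m$. Put
$$\Gamma^+=\textstyle\bigotimes_m\Gamma_m^+,\qquad y=\Gamma^{+T}x,\qquad \Sigma^+=\mathrm{cov}(y),\qquad \Lambda=\Gamma^{+T}\Sigma\Gamma(\Gamma^T\Sigma\Gamma)^{-1}.$$
Then $y=\Lambda Z+\Gamma^{+T}\varepsilon$, and the columns of $\Gamma^+$ lie in $\mathcal P$.

Apply Section S3 to $\eta_k$ and to truncations of $\eta_k$ times monomials of degree at most two. The truncation errors are controlled by (A). Uniformly in $B$, we obtain $\pi_k\to\mathrm E\eta_k(N)$ and
$$\mathrm E(y\mid Y=k)=\Lambda m_k+o_P(1),\qquad \mathrm{cov}(y\mid Y=k)=\Sigma^++\Lambda(S_k-I)\Lambda^T+o_P(1). \tag{12}$$
These covariances are bounded below, because $S_k\succ0$ and $\Sigma^+\succeq\Lambda\Lambda^T-o_P(1)I$.

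Pass to a subsequence on which the errors vanish almost surely, and fix such a realization of $\Gamma$. For any sequence $B$, pass to a further subsequence on which $\Sigma^+$, $\Lambda$ and $b=\Gamma^{+T}B$ converge. The matrix $E=\Gamma^{+T}\Gamma$ is fixed. In the limit, $\Lambda=\Sigma^+E$ and $E^T\Sigma^+E=I$.

Let $\mathcal N_0=N(0,\Sigma^+)$, and let $\mathcal N_k$ be the normal law with the limiting moments in (12). Then $d\mathcal N_k/d\mathcal N_0=\varphi_k(E^Ty)$, where $\varphi_k$ is the density ratio of $N(m_k,S_k)$ to $N(0,I)$. The formula for the divergence between normal laws gives
$$\lim F(B)=\sum_k\pi_k\,\mathrm{KL}(b^T\mathcal N_k\,\|\,b^T\mathcal N_0)\le\sum_k\pi_k\,\mathrm{KL}(\mathcal N_k\,\|\,\mathcal N_0)=\lim F(\Gamma).$$
This proves part 3 of Proposition 1.

Equality requires each $\varphi_k(E^Ty)$ to be a function of $b^Ty$. Differentiating $\log\varphi_k$, we find that $\{v:Ev\in\mathrm{span}(b)\}$ then contains $S_k^{-1}m_k$ and the range of $S_k-I$. It therefore contains $m_k$. This subspace is a Kronecker product, so for a covering link it is $\mathbb R^d$. Thus, for $B$ with mode dimensions $d_1,\dots,d_M$,
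$$F(B)\ge F(\Gamma)-o_P(1)\quad\Longrightarrow\quad\|P_B-P_\Gamma\|\to0\ \text{ in probability}. \tag{13}$$
This proves (c).

For Theorem 2, consider $1\{Y=k\}$ times a product of at most two clipped projections along $\mathcal P$. The subgraphs of these functions are described by a bounded number of polynomial inequalities of bounded degree in $O(\sum_mp_m)$ parameters. Their VC dimension is therefore $O(\sum_mp_m)$ (Goldberg & Jerrum 1995). The maximal inequality for bounded VC classes (van der Vaart & Wellner 1996, Section 2.14) bounds the expected uniform sampling error by
$$C\tau^2\Big(\sum_mp_m/n\Big)^{1/2}\to0.$$
By (A), clipping changes the expectations by $O(\tau^{-2})$. Since the covariances in (12) are bounded below, $\sup_B|\widehat F(B)-F(B)|\to0$ in probability. Now apply (13).

For Corollary 1, let $x_0=\Sigma^{1/2}\xi$. By Proposition 3 it satisfies (C1) and (C2). Given $x_0$, the response follows the link $\mathrm E\eta_k(R\,\cdot)$. The spatial sign equals $x_0/a$, where $a=|x_0|/\sqrt p$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$ and tends to one in probability. Its projections have bounded fourth moments, and they differ from those of $x_0$ by $o(1)$ in $L^2$, uniformly over unit directions. Thus $\widehat F$ is uniformly close to the objective for $(x_0,Y)$, and (13) applies. ∎

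### S5 Proof of necessity in Theorem 1

Let $V$ be $p_1^{-1}$ times the squared norm of $\mathbf X$ contracted with $g_2,\dots,g_M$. Given $(\mathbf X,g_2,\dots,g_M)$, the variable $z_1=\beta^Tx$ is $N(0,V)$. We have $\mathrm E(V\mid\mathbf X)=|A|^2$, $\mathrm EV=1$ and $\mathrm EV^2\le C$.

**Lemma 5.** *If $V\to1$ in probability, then $|A|\to1$ in probability and (C1) holds.*

*Proof.* The convergence holds in $L^1$, so $|A|^2\to1$ in $L^1$. On $\{|A|\le2\}$, the conditional fourth moment of $V$ is bounded. Hence $\mathrm{var}(V\mid\mathbf X)\to0$ in probability.

Given $\mathbf X$, the variable $z_1^2$ has mean $|A|^2$. Its projection on the chaos of order $2M$ has squared norm
$$\sum_{S\subseteq\{1,\dots,M\}}|A_{(S)}^TA_{(S)}|^2\ge2|A|^4+\rho(A)^4.$$
Therefore $3\mathrm E(V^2\mid\mathbf X)=\mathrm E(z_1^4\mid\mathbf X)\ge3|A|^4+\rho(A)^4$. That is, $\rho(A)^4\le3\,\mathrm{var}(V\mid\mathbf X)$. ∎

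Suppose that (a) fails. By Lemma 5, one of the two cases below occurs along a subsequence. In each, we show that (b) fails. We also construct a covering Lipschitz link, with values in $[1/4,3/4]$, for which
$$\sup_BF(B)\ge F(\Gamma)+c\quad\text{with probability tending to one.} \tag{14}$$
For such a link, $\Sigma/3\preceq\Sigma_k\preceq3\Sigma$, so $F$ is uniformly continuous in $P_B$. Thus (14) implies the last assertion of the theorem, and the failure of (c). Because the links are Lipschitz, replacing $Z$ by $z$ changes the class moments only by $o_P(1)$.

The links have the form $\eta_1=1/2+\gamma f_0$ and $\eta_2=1-\eta_1$. With $\pi_1,\pi_2$ the limiting class probabilities, put
$$\Phi(u)=-\tfrac12\{\pi_1\log(1+\gamma u/\pi_1)+\pi_2\log(1-\gamma u/\pi_2)\}.$$
Then $\Phi(0)=0$, and $\Phi(u)>0$ for $u\ne0$. If the class means vanish, the class covariances are diagonal and the marginal covariance is $I$, then $F$ is the sum of $\Phi\{\mathrm{cov}(f_0,z_j^2)\}$ over the coordinates.

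*Case 1: $V$ converges in law to a nondegenerate $V_\infty$.* Let
$$a=-\mathrm{cov}(e^{-V_\infty/2},V_\infty)>0,\qquad b=\mathrm E(V_\infty^2e^{-V_\infty/2})>0.$$
Obtain $z_2$ and $z_3$ from $z_1$ by replacing $g_1$ with independent copies. Given $V$, the three variables are independent $N(0,V)$. By Lemma 2, in probability,
$$\mathrm{cov}_X(\cos z_i,z_i^2)\to-a-b,\qquad \mathrm{cov}_X(\cos z_i,z_j^2)\to-a\quad(i\ne j).$$
Also $\mathrm{cov}_X(z_1,z_3)\to0$. So the residual of $z_3$ on $z_1$ violates (b), with all $d_m=1$ and $f=\cos$.

Now take mode dimensions $(2,1,\dots,1)$, so that $z=(z_1,z_2)$. For $t>0$, let
$$f_0=(1+t)\cos z_1-t\cos z_2,\qquad\gamma=1/(4+8t).$$
This link is covering, since under the normal law $f_0$ is correlated with both $z_1^2$ and $z_2^2$. By symmetry and Lemma 2, the class means of $(z_1,z_2,z_3)$ vanish in the limit and the class covariances are diagonal. The covariances of $f_0$ with $z_1^2,z_2^2,z_3^2$ tend to
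$$-a-(1+t)b,\qquad tb-a,\qquad -a.$$
Choose $t$ slightly above $a/b$, so that $\Phi(tb-a)<\Phi(-a)$. The folding subspace that gives $(z_1,z_3)$ then has a strictly larger limiting objective than $\Gamma$. This proves (14).

*Case 2: $V\to1$, and $p^{-1}\mathrm E|x^TQx-\mathrm{tr}(Q\Sigma)|\ge c$ for some sequence $Q\in\mathcal K$.* By Lemma 5, the event $\Omega$ and statement (4) are available. Let
$$\theta=Q\beta,\qquad c_Q=\mathrm{tr}(Q\Sigma)/p,\qquad \zeta=\theta^Tx-c_Qz_1,$$
and let $A'$ be the tensor with $\mathrm{vec}(A')=(Q^T-c_QI)x/\sqrt p$. The vector $\theta$ is a multiple of an element of $\mathcal P$, and $|\theta|\le|\beta|$.

The variable $\langle A,A'\rangle=x^TQx/p-c_Q|A|^2$ has mean zero and is bounded in $L^2$. Its absolute mean is bounded away from zero. By Lemma 1, on $\Omega$,
$$\mathrm E_\beta(z_1^2\zeta^2)=|A|^2|A'|^2+2\langle A,A'\rangle^2+O(\omega),\qquad \mathrm E_\beta\zeta^2=|A'|^2.$$
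Hence $\liminf\mathrm E\{1_\Omega(z_1^2-1)\zeta^2\}>0$.

Let $f(u)=\min(u^2,L)$, with standard normal mean $\bar f$. Since $\zeta^2$ is bounded in $L^2$, (4) shows that $\liminf\mathrm E[\{f(z_1)-\bar f\}\zeta^2]>0$ for a large fixed $L$. By Lemma 2, this expectation over $\mathbf X$ concentrates in $\beta$, while $\mathrm E_Xf(z_1)\to\bar f$ and $\mathrm{cov}_X(z_1,\zeta)\to0$.

Let $e$ be the residual of $\theta^Tx$ on $z_1$. Then $e=\zeta-o_P(1)z_1$, and so
$$\mathrm{cov}_X\{f(z_1),e^2\}\ge c_1>0\quad\text{with probability tending to one.} \tag{15}$$
Thus (b) fails.

Now take all $d_m=2$. Let $\gamma=1/(8L)$ and $f_0=f(z_{1\cdots1})+tf(z_{2\cdots2})$, with $0<t\le1$. This link is covering, because $S_k-I$ is diagonal with nonzero entries at both of these coordinates. By (4) and Lemma 2,
$$F(\Gamma)-F(\beta)\le Ct^2+o_P(1).$$

Choose $B$ with mode dimensions two whose span contains $\beta$ and $\theta$. The objective increases with the span, since it is an average of Kullback–Leibler divergences. Let $v_k=\mathrm E(e^2\mid Y=k)/\mathrm Ee^2$, so that $v_k\le3$ and $\sum_k\pi_kv_k=1$. The residual variance of $e$ on $z_1$ within class $k$ is at most $\mathrm E(e^2\mid Y=k)$. Therefore
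$$F(B)-F(\beta)\ge\tfrac12\sum_k\pi_k(v_k-1-\log v_k)\ge c\,\{\mathrm{cov}_X(\eta_1,e^2)\}^2.$$
By (15), for small $t$ the right side is at least $c\gamma^2(c_1-Ct)^2$, with probability tending to one. Taking $t$ small enough proves (14). ∎

### S6 Proofs of Propositions 2 and 3

*Proposition 2.* For necessity, Case 1 above is excluded, so (C1) holds and $|A|\to1$. The derivation of (15) applies to every $Q$ with $\|Q\|\le1$. Hence $\delta^*\to0$.

For sufficiency, Section S3 applies unchanged once Lemma 4 is proved over the unit sphere for $\ell\le2$. Let $H_\phi=\mathrm E\{\phi(xx^T-\Sigma)\}$, with $\|\phi\|_4\le C$. By duality, (3) and interpolation between $L^1$ and $L^2$,
$$|H_\phi|^2\le\|H_\phi\|\,\|H_\phi\|_*\le C\sup_{\|Q\|\le1}\|x^TQx-\mathrm{tr}(Q\Sigma)\|_{4/3}\le Cp(\delta^*)^{1/2}. \tag{16}$$
The case $\ell=0$ is as before. For $\ell=1$, we have $\mathrm E_\beta\sup_\theta T_\psi^2=|H_\psi|^2/p\to0$.

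For $\ell=2$, we use the iterated noncommutative Khintchine inequality (Haagerup & Pisier 1993; Bandeira et al. 2025). It bounds the expected operator norm of the $p\times p$ matrix $\sum_i\beta_iT_i$, where $i=(i_1,\dots,i_M)$, by
$$C(\log p)^{M/2}p^{-1/2}\max_S\|T^{[S]}\|.$$
Here $S$ ranges over all sets of modes, and $T^{[S]}$ is the block matrix with block $T_i$ in position $(i_S,i_{S^c})$.

If $S$ is empty or full, then $\|T^{[S]}\|\le\sup_{|\theta|=1}|H_{\psi\theta^Tx}|+C$, and (16) applies. Otherwise, $p^{-1/2}\|T^{[S]}\|$ is the supremum over $|B_1|,|B_2|\le1$ of
$$\mathrm E\big[\psi\{(B_1x)^TA_{(S)}B_2x-(B_1\bar x)^T\bar A_{(S)}B_2x-(B_1x)^T\bar A_{(S)}B_2\bar x\}\big],$$
where the bar denotes an independent copy. By (3), this is at most $C\|\rho(A)\|_2$. The assumed rate makes both bounds tend to zero. ∎

*Proposition 3.* We have $(\delta^*)^2\le v/p$. Each entry of $\mathbf X_{(S)}\mathbf X_{(S)}^T$ is a quadratic form in $x$ with variance at most $vp_{S^c}$. The mean of this matrix has operator norm at most $\kappa p_{S^c}$. Hence
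$$\mathrm E\|A_{(S)}\|^4\le p^{-2}\,\mathrm E|\mathbf X_{(S)}\mathbf X_{(S)}^T|^2\le v/p_{S^c}+\kappa^2/p_S\to0.\qquad∎$$
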